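# A SHORT PROOF OF CONVERGENCE FOR ITERATIVE PROPORTIONAL FITTING

Claude

*Autonomous unpublished manuscript*

The iterative proportional fitting procedure (IPFP) rescales a probability measure so that it matches two prescribed marginals in turn. Rüschendorf proved in 1995, under boundedness and integrability conditions, that the iterates converge to the $I$-projection in total variation and in Kullback–Leibler distance. We give a short elementary proof based on the minimum of two consecutive iterates. It assumes only that some measure with the prescribed marginals has finite Kullback–Leibler distance from the initial one. The remaining assertion of Rüschendorf's theorem, convergence of the distances from the initial measure, is obtained under his boundedness condition, without uniform integrability.

*AMS subject classifications.* 60E05, 62B10.

*Key words and phrases.* Iterative proportional fitting, Sinkhorn algorithm, $I$-projection, Hellinger distance.

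## 1. Introduction

Deming and Stephan (1940) proposed fitting a table to known row and column totals by scaling its rows and columns alternately. For finite tables this procedure, also called Sinkhorn's algorithm, converges to the closest table with these totals in Kullback–Leibler distance $I$, provided some such table is at finite distance [cf. Csiszár (1975)]. Ireland and Kullback (1968) and Kullback (1968) formulated it for densities. Rüschendorf (1995), cited below as [R], proved convergence in that setting under regularity conditions. His argument uses the product form of the $I$-projection, uniform integrability of the scaling functions and weak compactness.

Much of the later work concerns initial measures proportional to $e^{-c}\,\nu_1\otimes\nu_2$, where $\nu_1,\nu_2$ are the target marginals. Di Marino and Gerolin (2020) treat bounded $c$, and Nutz and Wiesel (2023) treat continuous $c\ge0$ with an exponential moment. Ghosal and Nutz (2022) derive rates from exponential moment bounds on the logarithms of the scaling functions. Brannan and Gerolin (2027) prove convergence of the iterates, and of these logarithms after normalization, for integrable $c$ with an integrable separable lower bound. Shi and Estep (2026) carry the method of [R] over to several constraints. See Nutz (2022) for an exposition of the subject. These proofs all require control of the accumulated scaling functions, and the extra hypotheses serve to provide it.

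The purpose of this paper is to give a proof that needs no such control. We estimate each scaling step separately against the minimum of two consecutive iterates, a measure whose marginals both lie below the targets. The inequality $2uv\le u^2/2+2v^2$ then shows that the square roots of the densities form a Cauchy sequence in $L^2$. No compactness, duality or structure theorem is used, and the existence of the $I$-projection comes out of the proof. To our knowledge, convergence under the finiteness assumption alone is new.

The argument has a model in Hilbert space, where Boyle and Dykstra (1986) and Sakai (1995) derive convergence of projection methods from summability of the squared steps. Passing to the minimum amounts to scaling down only the overfull rows or columns, as in the rounding procedure of Altschuler, Weed and Rigollet (2017). Proposition 2.1 and Lemma 4.2 are known in substance and are proved here for completeness. The new step is Lemma 4.1.

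## 2. The fitting procedure

Let $\mu$ be a probability measure on the product of two arbitrary measurable spaces $E_1,E_2$. Let $\nu_i$ be a probability measure on $E_i$, and let $M(\nu_1,\nu_2)$ be the set of probability measures with marginals $\nu_1,\nu_2$. We write $P_i$ for the $i$th marginal of $P$, $\|\cdot\|$ for the total variation norm and $\|\cdot\|_2$ for the norm of $L^2(\mu)$. The Kullback–Leibler distance is $I(P|Q)=\int\ln(dP/dQ)\,dP$ if $P\ll Q$, and $\infty$ otherwise. As in [R], the following is assumed throughout:

**(A0)** $I(\nu|\mu)<\infty$ for some $\nu\in M(\nu_1,\nu_2)$.

An $I$-projection of $\mu$ is a minimizer of $I(\cdot|\mu)$ on $M(\nu_1,\nu_2)$.

We use two elementary properties of $I$. First, by Jensen's inequality,

$$I(P_i|Q_i)\le I(P|Q),\tag{2.1}$$

with equality if $dP/dQ$ depends only on the $i$th coordinate. Second, for nonnegative $q,p\in L^1(\mu)$,

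$$I(q|p):=\int\Big(q\ln\frac qp-q+p\Big)\,d\mu\ \ge\ \|\sqrt q-\sqrt p\|_2^2,\tag{2.2}$$

because $\ln t\le t-1$ gives $q\ln(q/p)\ge 2q-2\sqrt{pq}$. The integrand is read as $p$ if $q=0$ and as $\infty$ if $q>0=p$. It is nonnegative and lower semicontinuous in $(q,p)$. For probability densities, $I(q|p)=I(q\mu|p\mu)$.

Put $i(k)=1$ for even $k$ and $i(k)=2$ for odd $k$. The IPFP starts from $\mu^{(-1)}=\mu$ and continues by

$$f_k=\frac{d\nu_i}{d\mu_i^{(k-1)}},\qquad \mu^{(k)}=f_k\,\mu^{(k-1)},\qquad i=i(k),\quad k\ge0.$$

Here $f_k$ is regarded as a function of the $i$th coordinate, so that $\mu_i^{(k)}=\nu_i$. The $\mu$-density of $\mu^{(k)}$ is $p_k=f_0\cdots f_k$, with $p_{-1}=1$. This is the sequence studied in [R], whose scaling functions are $a_n=f_0f_2\cdots f_{2n}$ and $b_n=f_1f_3\cdots f_{2n-1}$. Define

$$g_k=\ln f_k,\qquad \delta_k=I(\mu^{(k)}|\mu^{(k-1)})=\int g_k\,d\nu_{i(k)},\qquad \psi(s)=e^{-s}-1+s\ge0.$$

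Part (a) of the next proposition is the Pythagorean identity [cf. Csiszár (1975)].

**PROPOSITION 2.1.** *Under* (A0) *the IPFP is well defined, $g_k\in L^1(\nu_{i(k)})$, and the following hold.*

(a) *For every $\nu\in M(\nu_1,\nu_2)$ with $I(\nu|\mu)<\infty$,*

$$I(\nu|\mu)=I(\nu|\mu^{(n)})+\sum_{k=0}^n\delta_k.\tag{2.3}$$

*In particular, $\sum_k\delta_k<\infty$.*

(b) $\int\psi(g_k)\,d\nu_{i(k)}\le\delta_k$.

PROOF. (a) Suppose inductively that $I(\nu|\mu^{(k-1)})<\infty$, and let $i=i(k)$. By (2.1), $I(\nu_i|\mu_i^{(k-1)})<\infty$, so $f_k$ exists and $g_k\in L^1(\nu_i)$. Since $f_k>0$ $\nu$-a.s., we have $\nu\ll\mu^{(k)}$ and

$$\ln\frac{d\nu}{d\mu^{(k)}}=\ln\frac{d\nu}{d\mu^{(k-1)}}-g_k\qquad\nu\text{-a.s.}$$

Integration gives $I(\nu|\mu^{(k)})=I(\nu|\mu^{(k-1)})-\delta_k$.

(b) We have $\int e^{-g_k}\,d\nu_i=\mu_i^{(k-1)}(f_k>0)\le1$. □

## 3. Convergence of the iterates

The main result needs only the standing assumption.

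**THEOREM 3.1.** *Under* (A0), *$\mu$ has a unique $I$-projection $\nu^*$, and*

$$\|\mu^{(n)}-\nu^*\|\to0,\qquad I(\nu^*|\mu^{(n)})\to0.$$

For the values $I(\mu^{(n)}|\mu)$ some further condition is necessary, as Remark (b) in Section 4 shows. We use the following one:

**(B1)** $\nu_2\le K\mu_2^{(0)}$ for some constant $1\le K<\infty$.

**THEOREM 3.2.** *Under* (A0) *and* (B1), *$I(\mu^{(n)}|\mu)\to I(\nu^*|\mu)$.*

In [R] it is assumed that $\mu=h\,\mu_1\otimes\mu_2$ and $\nu_i=r_i\mu_i$. Then $\mu_2^{(0)}$ has $\mu_2$-density $\int h(x,\cdot)\,\nu_1(dx)$, so (B1) says that this function is at least $r_2/K$. This is exactly condition (B1) of [R].

Thus Theorem 3.1 above contains Theorem 3.1(b), Corollary 3.4 and Theorem 3.5 of [R], without their regularity conditions. Theorem 3.2 contains Theorem 3.1(a) of [R], without the uniform integrability of $(\ln b_n)$.

## 4. Proofs and concluding remarks

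For $m\ge0$ put

$$q_m=\min(p_m,p_{m+1}).$$

If $p$ is either $p_m$ or $p_{m+1}$, then (2.2) gives

$$\|\sqrt p-\sqrt{q_m}\|_2^2\le\|\sqrt{p_{m+1}}-\sqrt{p_m}\|_2^2\le\delta_{m+1}.\tag{4.1}$$

In particular, $\int q_m\,d\mu\to1$.

**LEMMA 4.1.** *For all $k,m\ge0$, the function $g_k$ is integrable with respect to $q_m\mu$, and*

$$\int g_kq_m\,d\mu\le2\delta_k+2\delta_{m+1}.$$

PROOF. One of $\mu^{(m)},\mu^{(m+1)}$ has $i(k)$th marginal $\nu_{i(k)}$. Let $p$ be its density, and write $g=g_k$, $q=q_m$ and $g^-=\max(-g,0)$. By Proposition 2.1, $g$ is integrable with respect to $p\mu\ge q\mu$, and

$$\int gp\,d\mu=\delta_k,\qquad \frac12\int(g^-)^2p\,d\mu\le\int\psi(g)\,p\,d\mu\le\delta_k.$$

Since $0\le p-q\le2\sqrt p\,(\sqrt p-\sqrt q)$, we have a.s. on $\{p>0\}$

$$gq\ \le\ gp+g^-(p-q)\ \le\ gp+\tfrac12(g^-)^2p+2(\sqrt p-\sqrt q)^2.$$

Integrate and use (4.1). □

PROOF OF THEOREM 3.1. Since $\sum_k\delta_k<\infty$, the tails $\tau_n=\sum_{k>n}\delta_k$ tend to zero. For the same reason there is an infinite set $S\subset\mathbb N$ along which $m\delta_{m+1}\to0$.

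Let $m>n\ge-1$. On $\{q_m>0\}$ we have $p_n>0$ and

$$\ln\frac{q_m}{p_n}\le\ln\frac{p_m}{p_n}=g_{n+1}+\dots+g_m.$$

Lemma 4.1 therefore gives

$$I(q_m|p_n)\le2\tau_n+2(m-n)\delta_{m+1}+1-\int q_m\,d\mu,$$

and hence

$$\limsup_{m\in S}I(q_m|p_n)\le2\tau_n.\tag{4.2}$$

By (2.2), (4.2) and the triangle inequality through $\sqrt{q_m}$,

$$\|\sqrt{p_n}-\sqrt{p_l}\|_2\le\sqrt{2\tau_n}+\sqrt{2\tau_l}\qquad\text{for all }n,l.$$

So $\sqrt{p_n}$ converges in $L^2(\mu)$, and $p_n$ converges in $L^1(\mu)$ to a probability density $p^*$. Put $\nu^*=p^*\mu$. Then $\|\mu^{(n)}-\nu^*\|\to0$, and $\nu^*\in M(\nu_1,\nu_2)$ because each marginal is fitted infinitely often.

By (4.1), $q_m\to p^*$ a.s. along a subsequence of $S$. Fatou's lemma and (4.2) yield

$$I(\nu^*|\mu^{(n)})\le2\tau_n\to0.$$

The case $n=-1$ shows that $I(\nu^*|\mu)<\infty$, so (2.3) gives $I(\nu^*|\mu)=\sum_k\delta_k$. For any $\nu\in M(\nu_1,\nu_2)$ with $I(\nu|\mu)<\infty$, (2.3) now implies

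$$I(\nu|\mu)=I(\nu^*|\mu)+\lim_nI(\nu|\mu^{(n)}).$$

By (2.2), the limit is positive unless $\nu=\nu^*$. Thus $\nu^*$ is the unique $I$-projection. □

The next lemma is needed only for Theorem 3.2. The monotonicity behind part (a) goes back to Léger (2021) [cf. Nutz (2022), Proposition 6.10]. The induction in part (b) follows [R, Lemma 4.3].

For $k\ge2$ and $i=i(k)$ we have $\mu_i^{(k-1)}\ll\mu_i^{(k-2)}=\nu_i$. Hence $f_k>0$ $\mu^{(k-1)}$-a.s., and

$$\mu^{(k-1)}=e^{-g_k}\mu^{(k)},\qquad\mu_i^{(k-1)}=e^{-g_k}\nu_i.\tag{4.3}$$

**LEMMA 4.2.** (a) *$k\delta_k\to0$.*

(b) *Under* (B1), *for every odd $k\ge1$, $f_k\le K$ $\nu_2$-a.s. and $f_{k+1}\ge1/K$ $\nu_1$-a.s.*

PROOF. (a) Let $k\ge2$, $i=i(k)$ and $j=i(k+1)$. By (2.1) and (4.3),

$$\delta_{k+1}=I(\mu_j^{(k-1)}|\mu_j^{(k)})\le I(\mu^{(k-1)}|\mu^{(k)})=I(\mu_i^{(k-1)}|\mu_i^{(k-2)})\le\delta_{k-1}.$$

So the odd and the even terms of $(\delta_k)_{k\ge1}$ form nonincreasing summable sequences, and such sequences are $o(1/k)$.

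(b) Let $k$ be odd and suppose that $\nu_2\le K\mu_2^{(k-1)}$, which for $k=1$ is (B1). Then $f_k\le K$ a.s. and $\mu^{(k)}\le K\mu^{(k-1)}$. Taking first marginals gives $\mu_1^{(k)}\le K\nu_1$, so $f_{k+1}\ge1/K$ a.s. and $\mu^{(k)}\le K\mu^{(k+1)}$. Taking second marginals gives the hypothesis for $k+2$. □

PROOF OF THEOREM 3.2. Theorem 3.1 and Fatou's lemma give

$$\liminf_n I(\mu^{(n)}|\mu)\ge I(\nu^*|\mu)=\sum_k\delta_k.$$

For the upper bound, fix $i$ and put $J=\{k\ge0:i(k)=i\}$. For $m\in J$, $m\ge2$, let $z_m=e^{-g_m}-1$. By (4.3), the $i$th marginal of $\mu^{(m-1)}$ is $(1+z_m)\nu_i$, while its other marginal is fitted. Integrating $\ln p_{m-1}=\sum_{k<m}g_k$ term by term, we get

$$I(\mu^{(m-1)}|\mu)\le\sum_{k<m}\delta_k+R_m,\qquad R_m=\sum_{k\in J,\ k<m}\int(g_kz_m)^+\,d\nu_i.$$

(If $R_m<\infty$, all terms have integrable positive parts, which justifies this step. Otherwise the bound is trivial.) It remains to show that $R_m\to0$ along $J$.

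Put $\theta(s)=\min(s^2,|s|)$. There is a constant $C$ such that

$$K\big(\theta(s)+\theta(e^{-s}-1)\big)\le C\psi(s),\qquad s\in\mathbb R,$$

because the left side divided by $\psi(s)$ is continuous for $s\ne0$ and has finite limits at $0$ and $\pm\infty$.

Let $k\in J$. Where $g_kz_m>0$, we have $\min(|g_k|,|z_m|)\le K$ a.s. Indeed, if both factors are negative, then $|z_m|\le1$. If both are positive, Lemma 4.2(b) gives $z_m\le K$ for $i=1$ and $g_k\le K$ for $i=2$. Since $uv\le K\theta(v)$ whenever $0\le u\le\min(v,K)$, it follows that

$$(g_kz_m)^+\le K\theta(z_m)+K\theta(g_k)\le C\psi(g_m)+C\psi(g_k).$$

By Proposition 2.1(b), therefore,

$$R_m\le Cm\delta_m+\int\sum_{k\in J}\min\big(C\psi(g_k),|g_kz_m|\big)\,d\nu_i.$$

The first term tends to zero by Lemma 4.2(a). By Proposition 2.1, $\sum_{k\in J}\psi(g_k)$ is $\nu_i$-integrable, which also forces $z_m\to0$ a.s. along $J$. So the second term tends to zero by dominated convergence. □

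REMARKS.

(a) Theorem 3.1 extends to any finite number of marginals, which may overlap. Let $T_1,\dots,T_N$ be measurable maps on an arbitrary measurable space, let $P_i$ denote the image of $P$ under $T_i$, and fit $\nu_1,\dots,\nu_N$ cyclically. Assume that some $\nu$ with these images has $I(\nu|\mu)<\infty$. Proposition 2.1 is unchanged. Take $q_m=\min(p_m,\dots,p_{m+N-1})$. Each of these $N$ densities $p$ satisfies

$$|\sqrt p-\sqrt{q_m}|\le\sum_{l=m+1}^{m+N-1}|\sqrt{p_l}-\sqrt{p_{l-1}}|,$$

so that

$$\|\sqrt p-\sqrt{q_m}\|_2^2\le\varepsilon_m:=(N-1)(\delta_{m+1}+\dots+\delta_{m+N-1}).$$

As $\sum_m\varepsilon_m<\infty$, the proofs of Lemma 4.1 and Theorem 3.1 apply with $\varepsilon_m$ in place of $\delta_{m+1}$.

(b) Theorem 3.2 is false under (A0) alone. Let $\gamma$ be the centered bivariate normal law with unit variances and correlation $\rho\in(0,1)$. Take $\nu_1=N(0,1)$, $\nu_2=N(1,1)$ and $\mu$ proportional to $e^{-\varphi(x)}\gamma$, where $\varphi(x)=e^{x^2/2}/(1+x^2)$. Since $\varphi\in L^1(\nu_1)$, the translate of $\gamma$ by $(0,1)$ verifies (A0). Here $\mu^{(0)}=\gamma$, and by induction $\mu^{(n)}$ is the translate of $\gamma$ by $(0,1-\rho^n)$ for even $n$ and by $(\rho^n,1)$ for odd $n\geq1$. For these odd $n$ we get $\int\varphi\,d\mu_1^{(n)}=\infty$, and hence $I(\mu^{(n)}|\mu)=\infty$.

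(c) We have used (B1) as it is stated in [R], where it bounds $b_1/b_0$ from above. The proof of Lemma 4.3 there works instead with a bound on $b_0/b_1$, that is, with $\mu_2^{(0)}\le K\nu_2$. Under that condition the induction in Lemma 4.2(b) gives $f_k\ge1/K$ for odd $k$, and the proof of Theorem 3.2 with $i=2$ gives $I(\mu^{(2n)}|\mu)\to I(\nu^*|\mu)$. Theorem 3.1 requires neither condition.
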